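# Common Spanning Subgraphs Below the Greedy Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A subgraph extracted from a road network should be small, and it should remain connected under each of several restrictions on the usable roads. Ahmadian et al. formalize this as the CommonSpanningSubgraph problem and prove that a greedy algorithm is an $O(\log n\log k)$-approximation for $n$ vertices and $k$ restrictions. The best earlier guarantee we know is the harmonic number $H(k)$, which follows from Wolsey's theorem on submodular cover. We give a Las Vegas algorithm for this unweighted problem with ratio $\ln k-\ln\ln k+16$ for every $k\ge2$. We also prove that, for an absolute constant $\gamma$ and every sufficiently large fixed $k$, ratio $\ln k-\gamma\ln\ln k$ is NP-hard to achieve. Hence, unless NP = ZPP, the best ratio achievable in expected polynomial time is $\ln k-\Theta(\ln\ln k)$.

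## 1 INTRODUCTION

Different vehicles see different road networks. A truck cannot pass under a low bridge, and a scooter cannot enter a highway. A routing service that stores one sparse subgraph for all of its users must therefore keep several networks connected at once. Storing a spanning tree for each is wasteful, since one road may serve many of them.

Ahmadian, Gollapudi, Hutchins, Kollias, and Tan [1] study this task as the CommonSpanningSubgraph problem. The input consists of $k$ connected graphs on the same $n$ vertices, and the goal is a smallest edge set containing a spanning tree of each. Their algorithm, ConnectivityGreedy, repeatedly selects an edge that joins two components in as many of the graphs as possible. They prove that it is an $O(\log n\log k)$-approximation [1, Theorem 6]. A classical theorem of Wolsey [18] already sharpens this to $H(k)=\ln k+O(1)$, so $H(k)$ is the bound to beat.

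We ask how far below $H(k)$ an efficient algorithm can go, and we determine the answer up to a constant factor for large $k$, assuming NP ≠ ZPP.

### 1.1 Our Contributions

Throughout, the objective is the number of selected edges, as in [1].

- We show that approximation within $\ln k-\gamma\ln\ln k$ is NP-hard for an absolute constant $\gamma$ and every sufficiently large fixed $k$, even on simple graphs (Theorem 2).
- Our main result is a randomized algorithm that runs in expected polynomial time and always achieves ratio $\ln k-\ln\ln k+16$, for $k\geq 2$ (Theorem 3). The guarantee holds against the natural linear program. It extends to graphs with different vertex sets, with $k$ replaced by any bound $d\ge2$ on the number of graphs containing a vertex.
- We show that ConnectivityGreedy cannot match this when parallel edges are allowed. For $k\geq 8$ a power of two, its ratio can be as large as $\ln k-O(1)$ (Theorem 12).

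The improvement is asymptotic. The saving over $H(k)$ tends to infinity, but our additive constant makes it positive only for very large $k$. Running both algorithms gives the smaller of the two guarantees.

### 1.2 Related Work

*Submodular Cover.* Wolsey [18] shows that greedy covers an integer-valued polymatroid function $f$ within a factor $H(\max_e f(\{e\}))$. Taking $f$ to be the sum of the $k$ graphic rank functions gives the $H(k)$ bound. Harvey et al. [10] study the same greedy rule for induced subgraphs and for general matroids, and obtain a ratio logarithmic in the total rank. The case of cliques on different vertex sets is known as topic-connected overlay design [5].

*Set Cover.* For sets of size at most $k$, Duh and Fürer [8] improve $H(k)$ by an additive $1/2$. For a universe of size $k$, Slavík [15] shows that greedy has ratio $\ln k-\ln\ln k+\Theta(1)$. Our bound has the same form as his, although the total rank to be covered is $k(n-1)$ and $n$ is unrestricted. Our hardness proof adapts the partition-system reductions of Feige [9] and Moshkovitz [13], with constant parameters as in Trevisan [17]. The added step is to realize the resulting instance with few connectivity constraints. Our example for greedy follows the pattern of Johnson's [12].

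*Randomized Rounding.* Sampling from a fractional solution and repairing the result is standard [16]. We also borrow graph strength [6], the contraction of strong subgraphs in the analysis of sampling [3], Poisson clocks [4], and Hoeffding's device of averaging independent trials [11]. Lemma 5 is a discrete form of the observation behind the concavity of Poisson rounding for matroids [7]. The new ingredients are sampling separately at each vertex and a potential argument showing that this helps on every graph.

## 2 PRELIMINARIES

Graphs have no loops but may have parallel edges. For a vector $x$ and a set $F$, we write $x(F)=\sum_{e\in F}x_e$.

**Definition 1 (CommonSpanningSubgraph problem).** *The input is a graph $G=(V,E)$ and connected subgraphs $G_j=(V_j,E_j)$, $j\in[k]$, called constraints. The goal is a smallest $Q\subseteq E$ such that $(V_j,Q\cap E_j)$ is connected for every $j$.*

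We assume without loss of generality that $|V_j|\ge2$ and $V=\bigcup_jV_j$. Let $d\ge2$ be an integer such that each vertex lies in at most $d$ of the sets $V_j$. The problem of [1] is the case $V_j=V$, where we take $d=k$. We write $\mathsf{OPT}$ for the optimal size.

**Graph Theory.** For a graph $H$ and an edge set $F$, the *deficiency* $\operatorname{def}_H(F)$ is the number of components of $(V(H),F\cap E(H))$ minus one. If $H$ is connected, this is the number of edges that must be added to $F$ to connect it. For a partition $\mathcal P$ of $V(H)$, let $N(\mathcal P)=|\mathcal P|-1$, and let $\delta_H(\mathcal P)$ be the set of edges of $H$ between different parts. A nonnegative vector $x$ is *$\sigma$-strong on $H$* if
$$x(\delta_H(\mathcal P))\ge\sigma N(\mathcal P)\quad\text{for every partition }\mathcal P\text{ of }V(H).$$

**Linear Program.** We use the relaxation
$$\min\{x(E): x\in[0,1]^E,\ x\text{ is 1-strong on }G_j\text{ for all }j\}.\tag{1}$$
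Partition inequalities can be separated in polynomial time [6], so the ellipsoid method solves (1). Let $x$ be an optimal solution, and let $X=x(E)\le\mathsf{OPT}$.

The *capacity* of a vertex is $c(v)=\frac12\sum_{e\ni v}x_e$. Applying (1) to the partition $\{\{v\},V_j\setminus\{v\}\}$ and to the partition into singletons, we have
$$c(v)\ge\tfrac12,\qquad c(V_j)\ge x(E_j)\ge|V_j|-1,\qquad c(V)=X.\tag{2}$$

**Draws.** A *draw with vector $p$*, where $p\ge0$ and $\sum_ep_e\le1$, returns edge $e$ with probability $p_e$ and returns nothing with the remaining probability.

## 3 THEORETICAL RESULTS

### 3.1 Hardness for a Fixed Number of Constraints

We begin with the limit on what an algorithm can save. The proof is in Appendix A.

**Theorem 2.** *There are absolute constants $\gamma$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate CommonSpanningSubgraph within $\ln k-\gamma\ln\ln k$. This holds even if $G$ is simple and $V_j=V$ for all $j$.*

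### 3.2 The Stratified Rounding Algorithm

The algorithm takes two samples. The first, $Z$, is a light independent sample. The second, $R$, has expected size $tX$ and consists of a *fixed* number of draws at each vertex. Any constraint that is still disconnected is then repaired separately.

---

**Algorithm 1:** StratifiedRounding

1. Solve (1). Set $t=\lceil\ln d-\ln\ln d\rceil+12$ and $m(v)=\lceil t\,c(v)\rceil$.
2. Form $Z$ by including each edge $e$ independently with probability $x_e$.
3. At each vertex $v$, make $m(v)$ independent draws, each returning an edge $e\ni v$ with probability $tx_e/(2m(v))$. Let $R$ be the set of edges returned.
4. Set $Q=Z\cup R$. For each $j$, add at most $\operatorname{def}_{G_j}(Z\cup R)$ edges of $E_j$ so that $Q$ connects $G_j$.
5. If $|Q|\le(t+3)X$, return $Q$. Otherwise restart from line 2.

---

**Theorem 3.** *StratifiedRounding runs in expected polynomial time and returns a feasible solution with*
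$$|Q|\le(\ln d-\ln\ln d+16)\,X.$$
*In particular, for $k\ge2$ it is a $(\ln k-\ln\ln k+16)$-approximation algorithm for the CommonSpanningSubgraph problem.*

The usual analysis of sampling at rate $t$ bounds the expected deficiency of $G_j$ by $(|V_j|-1)e^{-t}$. The next lemma gains a factor of order $t$ relative to the capacity, and this is the source of the term $-\ln\ln k$.

**Lemma 4.** *For every $j$,*
$$\mathbb E[\operatorname{def}_{G_j}(Z\cup R)]\le2^{17}\,c(V_j)\,\frac{e^{-t}}{t}.$$

The proof has two parts. We first identify two kinds of subgraph that $R$ connects unusually well: dense ones, and nearly dense ones of small capacity. We then show that contracting such subgraphs, together with edges of $Z$, leaves only $1+O(c(V_j)/t)$ vertices in expectation. These contractions occur only in the analysis.

**Lemma 5.** *Let $Y$ be the set returned by finitely many independent draws on a graph $H$, and let $B$ be a fixed edge set. Neither of the following operations decreases $\mathbb E[\operatorname{def}_H(B\cup Y)]$:*

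*(a) splitting a draw with vector $p+q$ into independent draws with vectors $p$ and $q$;*

*(b) replacing the vectors $p,q$ of two draws by $(p+q)/2$ each.*

*Proof.* Condition on all other draws and add their outcomes to $B$. If an edge joins two different components of $B$, call this unordered pair of components its *type*. An edge with a type lowers the deficiency by one. Two such edges together lower it by two, unless their types agree, in which case they lower it by one.

Let $p(\pi)$ be the mass of $p$ on edges of type $\pi$. After draws with vectors $p$ and $q$, the expected deficiency is
$$\operatorname{def}_H(B)-\sum_\pi\bigl(p(\pi)+q(\pi)\bigr)+\sum_\pi p(\pi)q(\pi).$$
For fixed $p+q$, only the last sum varies. It is zero when one vector is zero, which is the case of a single draw. It is largest when the two vectors are equal. □

**Lemma 6.** *Let $H$ have at least two vertices. Let $Y$ be the set returned by $\mu\ge1$ independent draws whose vectors sum to a vector $z$ that is $\theta$-strong on $H$. For every fixed $B$,*
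$$\mathbb E[\operatorname{def}_H(B\cup Y)]\le\operatorname{def}_H(B)\exp\Bigl(-\theta-\frac{\theta^2}{2\mu}\Bigr).$$

*Proof.* Consider all $\mu$-tuples of draw vectors that sum to $z$ and give an expected deficiency at least as large as the given tuple does. They form a nonempty compact set. Choose one that minimizes the sum of the squared Euclidean norms. If two of its vectors differed, averaging them would contradict minimality, by Lemma 5(b). So it suffices to treat the case in which every vector is $z/\mu$.

Reveal the draws one at a time. If the current deficiency is $r$, the edges between components have $z$-mass at least $\theta r$. The expected deficiency after the next draw is thus at most $r(1-\theta/\mu)$. Since $\theta\le z(E(H))\le\mu$, the lemma follows from the inequality $1-u\le e^{-u-u^2/2}$ for $u\in[0,1]$. □

Until the end of the proof of Lemma 4, fix $j$ and put $C=c(V_j)$ and $\delta=\delta_{G_j}$. Let $\mathcal P$ be a partition of $V_j$, and let $S\subseteq\mathcal P$ be a nonempty collection of parts. The graph $H_S$ has the parts in $S$ as its vertices, and the edges of $E_j$ between different parts in $S$ as its edges. We abbreviate $x(E(H_S))$ to $x(H_S)$. Define
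$$c^\circ(S)=\sum_{A\in S}c(A)-\max_{A\in S}c(A).$$
Adding a part to $S$ never decreases $c^\circ(S)$.

**Lemma 7.** *If $|S|\ge2$ and $x$ is $\sigma$-strong on $H_S$, then*
$$\mathbb E[\operatorname{def}_{H_S}(R)]\le(|S|-1)\exp\Bigl(-t\sigma-\frac{t\sigma^2}{16\,c^\circ(S)}\Bigr).$$

*Proof.* Treat a draw that returns an edge outside $H_S$ as returning nothing. Let $A_0\in S$ have maximum capacity, and let $U$ be the union of the other parts in $S$. Each edge of $H_S$ has an endpoint in $U$. Assign the edge to one such endpoint.

Split every draw at a vertex $v\in U$ into two independent draws, one supported on the edges assigned to $v$ and one on the remaining edges. By Lemma 5(a), it suffices to bound the expected deficiency after this splitting.

The draws on assigned edges form the first group, and all other draws form the second. Each endpoint of an edge $e$ contributes total probability $tx_e/2$ to it. Hence the vectors of each group sum to $tx/2$ on $H_S$, which is $(t\sigma/2)$-strong. By (2), we have $m(v)\le tc(v)+1\le2tc(v)$, so the first group has at most $2t\,c^\circ(S)$ draws.

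Apply Lemma 6 to the two groups in turn. The first multiplies the expected deficiency by at most $\exp(-t\sigma/2-t\sigma^2/(16c^\circ(S)))$, and the second by at most $\exp(-t\sigma/2)$. □

We can now name the subgraphs to be contracted.

**Definition 8 (Cheap collection).** *Fix $0<\eta\le\lambda\le1/4$. A collection $S\subseteq\mathcal P$ with $|S|\ge2$ is cheap if*

*(i) $x(H_S)\ge(1+\eta)(|S|-1)$, or*

*(ii) $x(H_S)\ge(1-\lambda)(|S|-1)$ and $c^\circ(S)\le1/(64\lambda)$.*

**Lemma 9.** *If $S$ is an inclusion-minimal cheap collection, then*
$$\mathbb E[\operatorname{def}_{H_S}(R)]\le(|S|-1)e^{-t(1+\eta)}.$$

*Proof.* Put $\sigma=1+\eta$ if (i) holds, and $\sigma=1-\lambda$ otherwise. By minimality and the monotonicity of $c^\circ$, every nonempty $T\subsetneq S$ satisfies $x(H_T)\le\sigma(|T|-1)$. So, in a partition of $S$ into $h\ge2$ classes, the mass between classes is at least
$$\sigma(|S|-1)-\sigma(|S|-h)=\sigma(h-1).$$
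Thus $x$ is $\sigma$-strong on $H_S$, and Lemma 7 applies. This settles case (i). In case (ii),
$$\sigma+\frac{\sigma^2}{16c^\circ(S)}\ge1-\lambda+\frac9{16}\cdot4\lambda\ge1+\eta.\qquad\square$$

A partition need not contain a cheap collection, and the role of $Z$ is to create new ones. To analyze this, give each $e\in E_j$ an independent Poisson clock of rate $x_e$. A *phase* with parameters $(\eta,\lambda)$ and duration $\tau$ modifies a partition as follows.

- At the start, *clean* the partition: while a cheap collection exists, merge the parts of an inclusion-minimal one, chosen by a fixed rule.
- During the next $\tau$ units of time, whenever the clock of an edge between two different parts rings, merge those two parts and clean again. Call such a ring a *hit*.

**Lemma 10.** *If a phase starts from $\mathcal P$ and ends at $\mathcal P'$, then*
$$\mathbb E[N(\mathcal P')]\le\frac1\tau\Bigl(\frac\eta\lambda N(\mathcal P)+128\lambda C\Bigr).$$

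*Proof.* We use the following deterministic bound.

**Claim 11.** *The phase has at most $\eta N(\mathcal P)/\lambda+128\lambda C$ hits.*

Let $\mathcal P_s$ be the partition at time $s$. Hits occur at rate $x(\delta(\mathcal P_s))$, which is at least $N(\mathcal P_s)$ by (1). Since $N(\mathcal P_s)$ never increases, the expected number of hits is
$$\mathbb E\int_0^\tau x(\delta(\mathcal P_s))\,ds\ge\tau\,\mathbb E[N(\mathcal P')].$$
The lemma therefore follows from the claim. □

*Proof of Claim 11.* For $A\subseteq V_j$, let $\omega(A)=\lambda\min\{1,128\lambda c(A)\}$. This function is subadditive. For a partition $\mathcal Q$ of $V_j$, define
$$\varphi(\mathcal Q)=(1+\eta)N(\mathcal Q)-x(\delta(\mathcal Q))+\sum_{A\in\mathcal Q}\omega(A).$$
Let $\psi(\mathcal Q)$ be the maximum of $\varphi$ over all coarsenings of $\mathcal Q$, including $\mathcal Q$ itself. Merging parts never increases $\psi$. The one-part partition shows that $\psi\ge0$, and (1) gives
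$$\psi(\mathcal P)\le\eta N(\mathcal P)+128\lambda^2C.$$
It suffices to show that each hit lowers $\psi$ by at least $\lambda$.

Let $\mathcal Q$ be the partition just before a hit. It has no cheap collection. Consider any proper coarsening $\mathcal Q'$ of $\mathcal Q$. It arises by merging one or more disjoint collections $S\subseteq\mathcal Q$ with $|S|\ge2$. The difference $\varphi(\mathcal Q)-\varphi(\mathcal Q')$ is the sum, over these collections, of
$$\Bigl[(1+\eta)(|S|-1)-x(H_S)\Bigr]+\Bigl[\sum_{A\in S}\omega(A)-\omega\Bigl(\bigcup_{A\in S}A\Bigr)\Bigr].$$
The first bracket is positive because (i) fails, and the second is nonnegative by subadditivity. We show that one of them is at least $\lambda$.

If $c^\circ(S)\le1/(64\lambda)$, the failure of (ii) makes the first bracket larger than $\lambda(|S|-1)\ge\lambda$.

Otherwise, let $A_0\in S$ have maximum capacity. If another part of $S$ has $\omega$-value $\lambda$, then so does $A_0$. If no other part does, the $\omega$-values of the other parts sum to $128\lambda^2c^\circ(S)>2\lambda$. In both cases $\sum_{A\in S}\omega(A)\ge2\lambda$. Since $\omega\le\lambda$, the second bracket is at least $\lambda$.

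Hence $\varphi(\mathcal Q')\le\psi(\mathcal Q)-\lambda$ for every proper coarsening $\mathcal Q'$. After the hit, $\psi$ is a maximum over such coarsenings only, so it has dropped by at least $\lambda$. □

To prove Lemma 4, we run a sequence of phases whose durations sum to less than one.

*Proof of Lemma 4.* The clock of $e$ rings during $[0,1]$ with probability $1-e^{-x_e}\le x_e$. We may therefore couple the clocks with $Z$, independently of $R$, so that every edge that rings during $[0,1]$ belongs to $Z$.

Let $I\ge0$ be the least integer with $2^{15}8^I\ge t$. Starting from the partition of $V_j$ into singletons, run phases $i=I,I-1,\dots,1$ consecutively, with
$$\tau_i=2^{-i},\qquad\eta_i=\frac{2^i}{t},\qquad\lambda_i=\frac{16\cdot4^i}{t}.$$
There are no phases if $I=0$. For $1\le i\le I$ we have $t>2^{12}8^i$, so $\eta_i\le\lambda_i\le1/4$, as required.

Let $n_i$ be the expected value of $N$ at the start of phase $i$, and let $n_0$ be its expected value after all phases. We claim that
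$$n_i\le2^{15}8^i\,C/t\qquad(0\le i\le I).\tag{3}$$
For $i=I$, this follows from $n_I=|V_j|-1\le C$. If it holds for some $i\ge1$, then Lemma 10, applied conditionally on the earlier phases, gives
$$n_{i-1}\le\frac{n_i}{16}+2^{11}8^i\frac Ct\le2^{12}8^i\frac Ct=2^{15}8^{i-1}\frac Ct.$$

After the phases, merge all remaining parts into one, if more than one remains. Let $\mathcal S$ consist of this last collection, if there is one, and all collections merged during cleaning. Then
$$\operatorname{def}_{G_j}(Z\cup R)\le\sum_{S\in\mathcal S}\operatorname{def}_{H_S}(R).\tag{4}$$
To see this, take the graph $(V_j,(Z\cup R)\cap E_j)$, identify the vertices within each current part, and track the number of components. This number starts at $\operatorname{def}_{G_j}(Z\cup R)+1$ and ends at one. A hit leaves it unchanged, because the edge that rang is in $Z$. Merging $S$ lowers it by one less than the number of components that meet $S$, and this decrease is at most $\operatorname{def}_{H_S}(R)$.

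The family $\mathcal S$ depends only on the clocks, so we may condition on it without changing the distribution of $R$. Within a phase, the sum of $|S|-1$ over the merged collections is at most the value of $N$ at the start of the phase. By Lemma 9, phase $i$ contributes at most $n_ie^{-t-2^i}$ to the expected right-hand side of (4). For the last collection, $x$ is 1-strong on $H_S$ by (1), so Lemma 7 bounds its contribution by $n_0e^{-t}$. By (3),
$$\mathbb E[\operatorname{def}_{G_j}(Z\cup R)]\le2^{15}C\,\frac{e^{-t}}t\Bigl(1+\sum_{i\ge1}8^ie^{-2^i}\Bigr).$$
The expression in parentheses equals $3.42\ldots<4$. □

The main theorem now follows by adding up the costs.

*Proof of Theorem 3.* Line 4 makes $Q$ feasible. In one trial, $\mathbb E|Z|=X$ and $\mathbb E|R|\le tX$. Also $\sum_jc(V_j)\le d\,c(V)=dX$. By Lemma 4, the expected number of edges added in line 4 is at most
$$2^{17}\,\frac{de^{-t}}t\,X\le2^{17}e^{-12}\,\frac{\ln d}{t}\,X\le X.$$
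Here we used $2^{17}e^{-12}<5/6$ and $t\ge\frac56\ln d$. The latter holds because $\ln L\le L/6+1$ for all $L>0$.

Thus $\mathbb E|Q|\le(t+2)X$. By Markov's inequality, each trial passes line 5 with probability at least $1/(t+3)$. The expected number of trials is at most $t+3$, and each takes expected polynomial time. Finally, $t+3\le\ln d-\ln\ln d+16$. □

### 3.3 The Limit of the Greedy Algorithm

The *score* of an edge is the number of constraints that contain it and in which it joins two components of the current solution. ConnectivityGreedy [1] always selects an edge of maximum score. On multigraphs, no analysis of this rule can yield Theorem 3. The proof is in Appendix A.

**Theorem 12.** *For every power of two $k\ge8$, there is an instance with parallel edges and $V_j=V$ for all $j$ on which ConnectivityGreedy selects at least $(\ln k-42)\,\mathsf{OPT}$ edges, however ties are broken.*

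## 4 CONCLUSION

Fixing the number of draws at each vertex gives a $(\ln k-\ln\ln k+16)$-approximation for CommonSpanningSubgraph. Unless NP = ZPP, the saving of order $\ln\ln k$ is best possible. It remains open to determine the exact coefficient of $\ln\ln k$ and to derandomize the algorithm. Our repair step charges one unit per edge, so the proof does not cover arbitrary edge costs. It also does not address the more general path-selection problem of [1].

## A MISSING PROOFS FROM SECTION 3

### A.1 Proof of Theorem 2

A LabelCover instance consists of a simple biregular bipartite graph with sides $U,W$, alphabets $\Sigma_U,\Sigma_W$, and a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ for each edge $uw$. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. We use the following standard consequence of the PCP theorem and parallel repetition, applied to 3SAT-5.

**Theorem 13 ([2, 9, 14]).** *There is an absolute constant $\beta$ such that, for every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish fully satisfiable LabelCover instances from those in which no labeling satisfies more than an $\varepsilon$ fraction of the edges. This holds with all degrees and alphabet sizes at most $\varepsilon^{-\beta}$.*

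Fix an integer $T\ge3$, and set
$$\varepsilon=\frac1{5T^5},\qquad B=\lceil\varepsilon^{-\beta}\rceil,\qquad q=6BT,\qquad M=\lceil e^{T+1}B^2\rceil.$$
Take an instance from Theorem 13. By taking disjoint copies, assume $|U|\ge2BT$. Let $D\le B$ be the degree in $W$, and denote the neighbors of $w\in W$ by $w[1],\dots,w[D]$.

**Claim 14.** *There are functions $f_1,\dots,f_M:\Sigma_W\to[D]$ with the following property. Whenever sets $J_b\subseteq[D]$, $b\in\Sigma_W$, satisfy $|J_b|\le D/T$ and $\sum_b|J_b|\le TD$, there is an $i$ with $f_i(b)\notin J_b$ for all $b$.*

*Proof.* Put $\alpha_b=|J_b|/D\le1/T$. A uniformly random function avoids a given family with probability
$$\prod_b(1-\alpha_b)\ge\exp\Bigl(-\sum_b\alpha_b-\sum_b\alpha_b^2\Bigr)\ge e^{-T-1}.$$
So $M$ independent functions all fail with probability at most $e^{-B^2}$. There are at most $2^{B^2}$ families, and a union bound finishes the proof. □

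Since $T$ is fixed, these functions can be found by exhaustive search.

**Construction.** Color $W$ greedily with $B^2$ colors so that vertices with a common neighbor receive different colors. The *star* of $w$ consists of $w$, its neighbors, and the edges from $w$ to them. Stars of the same color are vertex-disjoint.

The graph $G$ has vertices $U\cup W$, a root $o$, and hubs $z_{s,a}$ for $s\in[q]$ and $a\in\Sigma_U$. Its *frame edges* are the LabelCover edges and all edges $ov$ with $v\ne o$. Its *label edges* are all pairs $uz_{s,a}$ with $u\in U$. The graph is simple, and the number of frame edges is at most $3B|U|+qB\le q|U|/T$.

There is one constraint for each $(s,i,g)\in[q]\times[M]\times[B^2]$. It has all vertices of $G$ and the following edges:

- the edges of the stars of color $g$;
- the edge $ov$ for each $v\ne o$ outside those stars;
- each label edge $uz_{s,a}$ such that $u$ has a neighbor $w$ of color $g$ with $u=w[f_i(\pi_{uw}(a))]$.

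In this constraint, only label edges leave a star of color $g$.

**Completeness.** Suppose a labeling satisfies every edge. Select the frame, and for each $s$ and $u$ select $uz_{s,a}$, where $a$ is the label of $u$. Consider a constraint $(s,i,g)$ and a vertex $w$ of color $g$ with label $b$. The edge selected for $s$ at $w[f_i(b)]$ belongs to the constraint, so it joins the star of $w$ to a hub and hence to $o$. Therefore
$$\mathsf{OPT}\le(1+1/T)\,q|U|.$$
In particular, if some constraint graph is disconnected, the reduction can reject the LabelCover instance outright. We assume from now on that all are connected.

**Soundness.** Suppose $Q$ is feasible and $|Q|\le(T-1)q|U|$. For some $s$, the lists $L(u)=\{a:uz_{s,a}\in Q\}$ have average size at most $T-1$. By biregularity and Markov's inequality, at least a $1/T$ fraction of the vertices $w\in W$ satisfy $\sum_{h}|L(w[h])|\le TD$.

For such a $w$, let $g$ be its color and put
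$$J_b=\{h\in[D]:b\in\pi_{w[h]w}(L(w[h]))\}.$$
Then $\sum_b|J_b|\le TD$. If every $|J_b|$ were at most $D/T$, Claim 14 would give an $i$ such that no edge of $Q$ leaves the star of $w$ in constraint $(s,i,g)$. Hence some $b$ has $|J_b|>D/T$, and we label $w$ with it. Label the other vertices of $W$ arbitrarily.

For at least a $1/T^2$ fraction of the edges $uw$, some label in $L(u)$ now maps to the label of $w$. At most a $1/(2T^2)$ fraction of all edges have $|L(u)|>2T^3$. Choosing a uniformly random label from each nonempty list therefore satisfies an expected fraction at least $1/(4T^5)>\varepsilon$. So negative instances have $\mathsf{OPT}>(T-1)q|U|$.

**Parameters.** The gap is at least $(T-1)/(1+1/T)\ge T-2$. The number of constraints is $qMB^2\le e^TT^{\gamma'}$ for an absolute constant $\gamma'$. Given a sufficiently large $k$, take $T=\lfloor\ln k-\gamma'\ln\ln k\rfloor$. There are then at most $k$ constraints, and we repeat one of them to obtain exactly $k$. Since $T-2\ge\ln k-(\gamma'+1)\ln\ln k$ for large $k$, the theorem follows. □

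### A.2 Proof of Theorem 12

Write $k=2\kappa$ with $\kappa=2^a\ge4$. The vertices are $v_0,\dots,v_\kappa$, and the constraints are indexed by $(j,b)\in\{0,\dots,\kappa-1\}\times\{0,1\}$. For each *position* $p\in\{0,\dots,\kappa-1\}$ and each $b$, a *backbone edge* joins $v_p$ to $v_{p+1}$ and belongs to the constraints $(j,b)$ for all $j$. Thus $\mathsf{OPT}\le2\kappa$.

Let $\operatorname{lev}(p,j)$ be the bitwise XOR of $j$ with the $a$-bit reversal of $p$. For fixed $p$, this takes each value in $\{0,\dots,\kappa-1\}$ once. For a power of two $\ell\le\kappa$, an *$\ell$-block* is a set of positions $\{h\ell,\dots,(h+1)\ell-1\}$. The low $\log_2\ell$ bits take every value once within a block. So, for each $j$, exactly one position of the block has $\operatorname{lev}(p,j)<\kappa/\ell$.

Set $s_1=\kappa$. While $s_r\ge4$, define round $r$ as follows. Let $\ell_r$ be the largest power of two not exceeding $\min\{\kappa/s_r,\sqrt{s_r}/2\}$, and put
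$$g_r=\lfloor s_r/(2\ell_r)\rfloor+1,\qquad s_{r+1}=s_r-g_r.$$
Then $2\ell_r\le\sqrt{s_r}<g_r\le3s_r/4$. For each $\ell_r$-block, add a *chord* $v_{h\ell_r}v_{(h+1)\ell_r}$. It belongs to $(j,b)$ exactly when $s_{r+1}\le\operatorname{lev}(p,j)<s_r$ for some $p$ in the block.

Since $s_r\le\kappa/\ell_r$, this chord lies in exactly $2\ell_rg_r\in(s_r,s_r+2\ell_r]$ constraints. A chord of a later round lies in at most $s_{r+1}+\sqrt{s_r}<s_r$ constraints.

We show by induction that greedy selects all chords, round by round. The invariant is that, before round $r$, the components of $(j,b)$ are the intervals obtained by cutting the path at the positions with $\operatorname{lev}(p,j)<s_r$. This holds for $r=1$. During round $r$, backbone edges and later chords have score at most $s_r$. A chord of round $r$ spans exactly one cut in each constraint containing it, and selecting the chord removes only that cut. The blocks are disjoint, so each such chord keeps a score above $s_r$ until it is selected. Greedy thus selects all of them next, which establishes the invariant for $r+1$.

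Round $r$ has $\kappa/\ell_r$ chords, so the ratio is at least $\sum_r1/(2\ell_r)$. Put $u_r=g_r/s_r\le3/4$. Using $1/s_r\le u_r^2$ and $-\ln(1-u)\le u+2u^2$ on $[0,3/4]$, we obtain
$$\frac1{2\ell_r}\ge u_r-\frac1{s_r}\ge\ln\frac{s_r}{s_{r+1}}-3u_r^2.$$
Moreover, $u_r\le1/\ell_r\le2s_r/\kappa+4/\sqrt{s_r}$, and so
$$\sum_ru_r^2\le\sum_r\Bigl(\frac{2g_r}\kappa+\frac{4g_r}{s_r^{3/2}}\Bigr)\le2+4\sum_{h\ge1}h^{-3/2}<13.$$
The sequence $s_r$ ends below 4, so the ratio is at least $\ln(\kappa/4)-39\ge\ln k-42$. □
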